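\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{asp}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H_K}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{A Short Proof of the Sample Complexity\\ of Kernel-Based Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with a generative model can be sample efficient on an infinite state-action space if the transition densities lie in a reproducing kernel Hilbert space. Yeh et al.\ (2023) showed this by bounding the error of their algorithm, KQLearn, in terms of the information gain of the kernel. Their proof rests on uniform confidence intervals for kernel ridge regression. We give a self-contained proof, about a page long, that does without them. One orthogonal projection supplies the facts needed about the regression, and one exponential moment controls all state-actions and all rounds together. The error bound holds under the same assumptions and has explicit constants.
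\end{abstract}

\section{Introduction}

Many problems in reinforcement learning (RL) have too many state-action pairs for each of them to be tried. A basic question is how many simulated transitions are needed to find an $\epsilon$-optimal policy in a Markov decision process (MDP) of this kind. Without structure, the answer grows with the number of pairs \citep{azar2013}. With linear transitions, it grows with the number of features \citep{yang2019}.

\citet{yeh2023} answered the question for transition densities in a reproducing kernel Hilbert space (RKHS), where there may be infinitely many features. Their main theorem says that, with $J$ samples per round, the policy returned by KQLearn has error $\tilde\cO(\sqrt{\Gamma_{K,\lambda}(J)/J})$ plus a term that decays geometrically with the number of rounds. Here $\Gamma_{K,\lambda}$ is the maximal information gain, and $\tilde\cO$ suppresses logarithmic factors.

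Much of the work in their proof is done by an imported confidence interval, valid at all points of a continuous domain \citep{vakili2021a,vakili2022}. To obtain it, one bounds the RKHS norm of the random regressor with high probability and proves a continuity estimate for the posterior standard deviation. One then moves the target, the regressor and the standard deviation to a finite grid. We show that these steps can be left out.

\subsection{Contributions}

We reprove Theorem~1 of \citet{yeh2023} for the same algorithm and under the same assumptions. The proof uses only linear algebra, the Bellman equations, Hoeffding's lemma, and the inequalities of Jensen and Markov. It rests on two observations.
\begin{itemize}
\item Every round of KQLearn applies the same deterministic weights $w(z)\in\R^J$ to its observations, so we study these weights in place of the random regressors. Up to scaling, $w(z)$ is one component of an orthogonal projection. The length of that projection bounds both the bias and the noise level. Since projections contract distances, the weights can also be rounded to a grid before any sample is drawn.
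\item The final error depends on the noise only through a discounted average over the rounds. By convexity, this average obeys the same exponential moment bound as a single round. We therefore never need all rounds to be accurate simultaneously.
\end{itemize}
Table~\ref{tab} compares the two proofs. The second observation also fills a small gap. The original proof uses an event of probability $1-\delta$ in each of $L$ rounds without adding up the failure probabilities. A plain union bound would introduce a $\log L$ that the theorem does not contain.

Our bound implies the inequality reached at the end of the original proof, for every discount factor and regularization parameter. The theorem as printed differs from that inequality by a factor depending on these two parameters. Section~\ref{sec:compare} recovers the printed form and explains why the factor cannot be dropped. We do not improve the rates.

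\begin{table}[t]
\centering\small
\caption{Steps in the known proof, including the results it imports, and their counterparts here.}\label{tab}
\begin{tabular}{p{0.55\textwidth}p{0.37\textwidth}}
\toprule
Known proof & This proof\\
\midrule
Variance decomposition, variance monotonicity and the information gain lemma & Read off from one projection\\
RKHS norm of $PV$, by a vector-valued integral & Cauchy--Schwarz in a scalar integral\\
High-probability bound on the norm of the regressor & Not needed\\
Continuity of the posterior standard deviation & Not needed\\
Discretization of target, regressor and standard deviation & Deterministic rounding of $w$\\
Confidence events for each round & One use of Markov's inequality\\
Recursion for $V$, then a separate passage to $Q$ & One recursion for $Q$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest work is \citet{yeh2023}, to whom the algorithm, the theorem and the overall plan of bounding the regression error and then contracting are due. We know of no other proof of their theorem. The later episodic analysis of \citet{kayal2025} also goes through confidence intervals and the RKHS norm of $PV$.

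Our ingredients are classical, and the contribution is the shorter route through them. The splitting of the posterior variance into a bias term and a weight term is Proposition~1 of \citet{vakili2021a}, who also analyze the greedy design. Treating the regularizer as additional kernel coordinates is standard \citep[Section~3.4]{kanagawa2018}. The determinant estimate is that of \citet{srinivas2010}, in geometric form. Averaging dependent variables inside an exponential moment is a device of \citet[Section~5]{hoeffding1963}. Conditioning on earlier rounds is usual in fitted value iteration \citep{munos2008}, and the final step on greedy policies is due to \citet{singh1994}. We prove each of these steps where we use it.

Writing an expected next value as a weighted sum over sampled points underlies the anchor states of \citet{yang2019} and the embeddings of \citet{grunewalder2012}. In regression, \citet{teutsch2026} also combine bounds in terms of the ridge weights with discretization.

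\paragraph{Paper structure:} Sections~\ref{sec:prelim} and~\ref{sec:alg} describe the setting and the algorithm, and Section~\ref{sec:res} states the results. Section~\ref{sec:anal} contains the whole proof of the main theorem. The appendices derive the sample complexities and give two examples concerning the form of the statements.

\section{Preliminaries}\label{sec:prelim}

\subsection{Discounted Markov Decision Process}

The MDP has states $\cS$, actions $\cA$, and a compact state-action space $\cZ=\cS\times\cA\subset\R^d$. The reward $r:\cZ\to[0,1]$ and the discount factor $\gamma\in(0,1)$ are known. We set $H=1/(1-\gamma)$. The unknown transition law has a density $P(s'|z)$ with respect to a measure $ds'$ on $\cS$ of finite total mass $c$, such as Lebesgue or counting measure. Write $[PV](z)=\int V(s')P(s'|z)\,ds'$.

The value $V^\pi$ of a policy $\pi:\cS\to\cA$ and the optimal value $V^*$ satisfy $0\le V^\pi\le V^*\le H$ and the Bellman equations
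\[
V^\pi(s)=(r+\gamma PV^\pi)(s,\pi(s)),\qquad Q^*=r+\gamma PV^*,\qquad V^*(s)=\max_a Q^*(s,a).
\]
We call $\pi$ $\epsilon$-optimal if $\|V^\pi-V^*\|_\infty\le\epsilon$. As is implicit in the definition of KQLearn, the maxima that occur are taken to be attained, with measurable maximizers.

\subsection{RKHS and Kernel Ridge Regression}

Let $K$ be a positive definite kernel on $\cZ$ with $K(z,z)\le1$, and let $\cH$ be its RKHS. With $\phi(z)=K(\cdot,z)$, we have $f(z)=\langle f,\phi(z)\rangle$ for $f\in\cH$. Given points $z_1,\dots,z_J$, with repetitions allowed, put $K_j=[K(z_i,z_{i'})]_{i,i'\le j}$ and $k_j(z)=[K(z,z_i)]_{i\le j}$. For $\lambda>0$, the posterior variances and the regression weights are
\begin{equation}\label{eq:def}
\Sigma_j^2(z)=K(z,z)-k_j(z)^\top(K_j+\lambda^2I)^{-1}k_j(z),\qquad
w(z)=(K_J+\lambda^2I)^{-1}k_J(z),
\end{equation}
where $\Sigma_0^2(z)=K(z,z)$. The maximal information gain is
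\[
\Gamma_{K,\lambda}(J)=\sup_{z_1,\dots,z_J\in\cZ}\tfrac12\log\det(I+\lambda^{-2}K_J).
\]

\subsection{Problem Formulation}

A generative model answers a query $z$ with an independent draw from $P(\cdot|z)$. The aim is to find an $\epsilon$-optimal policy with few queries. We use the two assumptions of \citet{yeh2023}, and need the first only for the unit ball.

\begin{asp}\label{asp:disc}
There is a constant $c_0$ with the following property. For every integer $n\ge1$, there is a grid $\cZ_n\subset\cZ$ of at most $c_0n^d$ points whose nearest-point map $z\mapsto[z]$ satisfies $f(z)-f([z])\le1/n$ whenever $\|f\|_{\cH}\le1$. Equivalently, $\|\phi(z)-\phi([z])\|_{\cH}\le1/n$.
\end{asp}

\begin{asp}\label{asp:P}
For every $s'\in\cS$, the function $p_{s'}=P(s'|\cdot)$ belongs to the unit ball of $\cH$.
\end{asp}

\section{Kernel Based Q-Learning}\label{sec:alg}

KQLearn \citep{yeh2023} takes integers $J,L\ge1$ and makes $N=JL$ queries. Before sampling, it selects
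\[
z_j\in\arg\max_{z\in\cZ}\Sigma_{j-1}^2(z),\qquad j=1,\dots,J.
\]
These points, and hence $w$, are not random. Start from $Q_0=r$. In round $\ell=1,\dots,L$, the algorithm draws a fresh state $s'_{\ell,j}\sim P(\cdot|z_j)$ for each $j$ and sets
\begin{equation}\label{eq:alg}
V_{\ell-1}(s)=\Pi_{[0,H]}\max_aQ_{\ell-1}(s,a),\qquad
Y^{(\ell)}_j=V_{\ell-1}(s'_{\ell,j}),\qquad
Q_\ell(z)=r(z)+\gamma\,w(z)^\top Y^{(\ell)},
\end{equation}
where $\Pi_{[0,H]}$ clips to $[0,H]$. It returns the greedy policy $\pi(s)\in\arg\max_aQ_L(s,a)$.

\section{Sample Complexity of KQLearn}\label{sec:res}

The main result is the following explicit version of Theorem~1 of \citet{yeh2023}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asp:disc} and~\ref{asp:P} hold. For any $J,L\ge1$, $\lambda>0$ and $\gamma,\delta\in(0,1)$, the policy returned by KQLearn satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
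\|V^\pi-V^*\|_\infty\le
\frac{2\gamma\beta(\delta)}{(1-\gamma)^2}\sqrt{\frac{2\Gamma_{K,\lambda}(J)}{J\log(1+\lambda^{-2})}}
+\frac{2\gamma^{L+1}}{(1-\gamma)^2},
\end{equation}
where
\[
\beta(\delta)=\frac1{1-\gamma}\Big(c+\frac{1+u}{\lambda}\Big),\qquad
u=\sqrt{\frac12\log\frac{2c_0\lceil cJ\rceil^d}{\delta}}.
\]
\end{thm}

\subsection{Sample Complexity}

Any sublinear power bound on the information gain turns \eqref{eq:main} into a sample complexity.

\begin{defn}\label{def:decay}
Suppose that $K(z,z')=\sum_{m\ge1}\sigma_m\psi_m(z)\psi_m(z')$ is a Mercer expansion with $\sup_{m,z}|\psi_m(z)|<\infty$. The eigendecay is \emph{polynomial} if $\sigma_m=\cO(m^{-\beta_p})$ with $\beta_p>1$. It is \emph{exponential} if $\sigma_m=\cO(\exp(-Cm^{\beta_e}))$ with $C,\beta_e>0$.
\end{defn}

\begin{thm}\label{thm:sc}
Let Assumptions~\ref{asp:disc} and~\ref{asp:P} hold, with $K,\lambda,c,c_0,d$ fixed, and let $\epsilon,\delta\in(0,\frac12)$. Suppose that $\Gamma_{K,\lambda}(J)=\tilde\cO(J^\alpha)$ for some $\alpha\in[0,1)$. With $L=\lceil H\log(4H^2/\epsilon)\rceil$ and a suitable $J$, KQLearn returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using
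\[
N=\tilde\cO\bigg(H\Big(\frac{H^6\log(1/\delta)}{\epsilon^2}\Big)^{\frac1{1-\alpha}}\bigg)
\]
samples. For polynomial and exponential eigendecay, respectively, this gives
\[
N=\tilde\cO\Bigg(\frac{(\log(1/\delta))^{\frac{\beta_p}{\beta_p-1}}}{\epsilon^{\frac{2\beta_p}{\beta_p-1}}(1-\gamma)^{\frac{7\beta_p-1}{\beta_p-1}}}\Bigg)
\qquad\text{and}\qquad
N=\tilde\cO\bigg(\frac{\log(1/\delta)}{\epsilon^2(1-\gamma)^7}\bigg).
\]
\end{thm}

\subsection{Comparison with the Original Statements}\label{sec:compare}

Treating $c$ and $c_0$ as constants inside the logarithm, as the original statement does, we have
\[
\beta(\delta)=\cO\Big(\frac{c}{1-\gamma}+\frac1{\lambda(1-\gamma)}\sqrt{d\log\frac J\delta}\Big).
\]
The original multiplier has the larger quantity $J/((1-\gamma)\delta)$ in the logarithm. Inequality~\eqref{eq:main} is the last display in the proof of Theorem~1 of \citet[Appendix~B.1]{yeh2023}, with $\gamma^{L+1}$ in place of $\gamma^L$. Setting $\beta'=\beta(\delta)/(\gamma\sqrt{\log(1+\lambda^{-2})})$ yields the form printed in their theorem:
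\begin{equation}\label{eq:printed}
\|V^\pi-V^*\|_\infty\le2\beta'\Big(\frac\gamma{1-\gamma}\Big)^2\sqrt{\frac{2\Gamma_{K,\lambda}(J)}J}+\frac{2\gamma^{L-1}}{(1-\gamma)^2}.
\end{equation}
For $\gamma\ge\frac12$ and $\lambda\le1$, we have $\beta'\le3\beta(\delta)$. In general, the ratio $\beta'/\beta(\delta)$ has to be counted as part of the implied constant. Appendix~\ref{app:ex} shows that the printed bound is otherwise false as $\gamma\to0$ or $\lambda\to\infty$.

Definition~\ref{def:decay} asks for bounded eigenfunctions. \citet{yeh2023} do not list this condition, but it is a hypothesis of the information gain bounds they invoke \citep{vakili2021b}, and it is not automatic \citep{janz2026}. Appendix~\ref{app:ex} shows that the polynomial rate can fail without it. Theorem~\ref{thm:main} does not use it.

\section{Analysis}\label{sec:anal}

We now prove Theorem~\ref{thm:main}. Let $\tau$ denote the square root in \eqref{eq:main}.

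\paragraph{One projection:}
In the Hilbert space $\cH\oplus\R^J$, put $x(z)=(\phi(z),0)$ and $v_j=(\phi(z_j),\lambda e_j)$, where $e_j$ is the $j$th unit vector. Let $R_j$ be the orthogonal projection onto $\{v_1,\dots,v_j\}^\perp$. The vectors $v_1,\dots,v_j$ have Gram matrix $K_j+\lambda^2I$, and their inner products with $x(z)$ form $k_j(z)$. By the normal equations, \eqref{eq:def} therefore says that
\begin{equation}\label{eq:proj}
\Sigma_j(z)=\|R_jx(z)\|,\qquad R_Jx(z)=x(z)-\sum_{j}w_j(z)v_j=\big(h(z),-\lambda w(z)\big),
\end{equation}
where $h(z)=\phi(z)-\sum_jw_j(z)\phi(z_j)$.

By Gram--Schmidt, $\det(K_J+\lambda^2I)=\prod_j\|R_{j-1}v_j\|^2$. The $j$th factor is $\lambda^2+\Sigma_{j-1}^2(z_j)$, because $(0,e_j)$ is orthogonal to $x(z_j),v_1,\dots,v_{j-1}$. Concavity gives $t\log(1+\lambda^{-2})\le\log(1+\lambda^{-2}t)$ on $[0,1]$, so
\begin{equation}\label{eq:sum}
\sum_{j=1}^J\Sigma_{j-1}^2(z_j)\le\frac{\log\det(I+\lambda^{-2}K_J)}{\log(1+\lambda^{-2})}\le J\tau^2 .
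\end{equation}
The points are chosen greedily and the ranges of the $R_j$ decrease, so $\Sigma_{j-1}(z_j)\ge\Sigma_{j-1}(z)\ge\Sigma_J(z)$ for all $j$ and $z$. Hence $\Sigma_J(z)\le\tau$, and \eqref{eq:proj} gives
\begin{equation}\label{eq:short}
\|h(z)\|_{\cH}\le\tau,\qquad\|w(z)\|_2\le\tau/\lambda\qquad\text{for all }z\in\cZ.
\end{equation}

\paragraph{Rounding the weights:}
The first summand in \eqref{eq:sum} is $\|\phi(z_1)\|^2$, so $1=\int\langle p_{s'},\phi(z_1)\rangle\,ds'\le c\tau\sqrt J$ by Assumption~\ref{asp:P}. Take the grid of Assumption~\ref{asp:disc} with $n=\lceil cJ\rceil$. Since $R_J$ is a contraction, \eqref{eq:proj} gives $\lambda\|w(z)-w([z])\|_2\le\|x(z)-x([z])\|\le1/n$. Thus
\begin{equation}\label{eq:round}
\|w(z)-w([z])\|_1\le\frac{\sqrt J}{\lambda cJ}\le\frac\tau\lambda .
\end{equation}

\paragraph{Error in one round:}
Fix $\ell$, and write $V=V_{\ell-1}$ and $\xi_j=V(s'_{\ell,j})-[PV](z_j)$. By the reproducing property,
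\[
w(z)^\top Y^{(\ell)}-[PV](z)=-\int V(s')\langle p_{s'},h(z)\rangle\,ds'+\big(w(z)-w([z])\big)^\top\xi+w([z])^\top\xi .
\]
We have $|V|\le H$ and $|\xi_j|\le H$. Apply \eqref{eq:short} to the first term and \eqref{eq:round} to the second. For every $z$, this gives
\begin{equation}\label{eq:one}
\big|w(z)^\top Y^{(\ell)}-[PV](z)\big|\le H\tau\Big(c+\frac{1+X_\ell}\lambda\Big),\qquad
X_\ell:=\frac\lambda{H\tau}\max_{z'\in\cZ_n}|w(z')^\top\xi| .
\end{equation}
Conditionally on the earlier rounds, $V$ is fixed, and the $\xi_j$ are independent, centered, and each confined to an interval of length $H$. Hoeffding's lemma bounds the conditional mean of $e^{\theta\xi_j}$ by $e^{\theta^2H^2/8}$ for all real $\theta$. By \eqref{eq:short}, each of the variables $\pm\frac{\lambda}{H\tau}w(z')^\top\xi$ therefore has moment generating function at most $e^{t^2/8}$. Bounding a maximum of exponentials by their sum, we get
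\begin{equation}\label{eq:mgf}
\E\,e^{tX_\ell}\le2c_0n^d\,e^{t^2/8}\qquad(t>0).
\end{equation}

\paragraph{Error after all rounds:}
Let $\bar X$ be the average of $X_1,\dots,X_L$ with weights proportional to $\gamma^{L-\ell}$. By Jensen's inequality, $\bar X$ also satisfies \eqref{eq:mgf}. Markov's inequality with $t=4u$ then gives
\[
\Pr(\bar X>u)\le2c_0n^de^{-2u^2}=\delta .
\]
Let $\Delta_\ell=\|Q_\ell-Q^*\|_\infty$, so that $\Delta_0\le\gamma H$. Maximizing and clipping do not increase sup-norm distances, so $\|PV_{\ell-1}-PV^*\|_\infty\le\Delta_{\ell-1}$. By \eqref{eq:alg} and \eqref{eq:one},
\[
\Delta_\ell\le\gamma H\tau\Big(c+\frac{1+X_\ell}\lambda\Big)+\gamma\Delta_{\ell-1}.
\]
Iterate this and use $\sum_\ell\gamma^{L-\ell}\le H$. On the event $\bar X\le u$, we obtain
\begin{equation}\label{eq:Q}
\Delta_L\le\gamma H^2\tau\Big(c+\frac{1+\bar X}\lambda\Big)+\gamma^{L+1}H\le\gamma H\beta(\delta)\tau+\gamma^{L+1}H .
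\end{equation}
Finally, $\pi(s)$ maximizes $Q_L(s,\cdot)$, so it maximizes $Q^*(s,\cdot)$ to within $2\Delta_L$. Therefore
\[
0\le V^*(s)-V^\pi(s)=V^*(s)-Q^*(s,\pi(s))+\gamma[P(V^*-V^\pi)](s,\pi(s))\le2\Delta_L+\gamma\|V^*-V^\pi\|_\infty .
\]
Thus $\|V^*-V^\pi\|_\infty\le2H\Delta_L$, and \eqref{eq:Q} gives \eqref{eq:main}.\qed

\section{Conclusion}

The error bound for KQLearn follows from three deterministic properties of the ridge weights. They nearly reproduce the transition densities, they have small Euclidean norm, and they can be rounded to polynomially many values. All three come from one projection, after which a single Chernoff bound suffices. The dependence on $1/(1-\gamma)$ is the same as in \citet{yeh2023}, and we have not addressed whether it can be improved.

\appendix

\section{Proof of Theorem~\ref{thm:sc}}

Since $\gamma\le e^{-1/H}$, the choice of $L$ makes the second term of \eqref{eq:main} at most $\epsilon/2$. The first term is $\tilde\cO\big(H^3\sqrt{J^{\alpha-1}\log(1/\delta)}\big)$. It is at most $\epsilon/2$ for some $J=\tilde\cO\big((H^6\epsilon^{-2}\log(1/\delta))^{1/(1-\alpha)}\big)$. Multiplying by $L$ gives the general bound.

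To find $\alpha$ under Definition~\ref{def:decay}, we truncate the Mercer expansion, following \citet{vakili2021b}. Splitting after $D$ terms writes $K_J$ as the sum of a positive semidefinite matrix of rank at most $D$ and one of trace $T=\cO(J\sum_{m>D}\sigma_m)$. Each eigenvalue of $K_J$ is at most $\operatorname{tr}K_J\le J$. By Weyl's inequality, the eigenvalues after the $D$ largest sum to at most $T$. Using $\log(1+t)\le t$ on these, we get
\[
2\Gamma_{K,\lambda}(J)\le D\log(1+J/\lambda^2)+\cO\Big(\lambda^{-2}J\sum_{m>D}\sigma_m\Big).
\]
For polynomial eigendecay, the tail sum is $\cO(D^{1-\beta_p})$, and $D=\lceil J^{1/\beta_p}\rceil$ gives $\alpha=1/\beta_p$. For exponential eigendecay, the tail sum is $\cO(\exp(-CD^{\beta_e}/2))$, and $D=\lceil(2C^{-1}\log J)^{1/\beta_e}\rceil$ gives $\alpha=0$.\qed

\section{Two Examples}\label{app:ex}

These examples support the remarks in Section~\ref{sec:compare}. Neither theorem depends on them.

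\paragraph{Dependence on $\gamma$ and $\lambda$:}
Let $\cS=\cA=\{0,1\}$ with counting measure, and let $K((s,a),(s',a'))=\mathbf 1\{a=a'\}$. Action $a$ leads to state $a$ with certainty, and $r(s,a)=s/2+\gamma(1-a)/3$. Both assumptions hold. Take $J=2$, $\lambda\ge1$ and $\gamma\le\frac12$. The design has one point for each action, and $\Gamma_{K,\lambda}(2)=\log(1+\lambda^{-2})$. For $\ell\ge1$,
\[
Q_\ell(s,a)=r(s,a)+\frac{\gamma V_{\ell-1}(a)}{1+\lambda^2}.
\]
For every $\ell\ge0$ we have $Q_\ell(1,a)-Q_\ell(0,a)=\frac12$, and so $V_\ell(1)-V_\ell(0)\le\frac12$. Hence $Q_L(s,1)-Q_L(s,0)\le-\gamma/3+\gamma/4<0$, and $\pi$ always plays $0$. Its value is $s/2+\gamma H/3$, whereas always playing $1$ earns $s/2+\gamma H/2$. The loss is thus at least $\gamma/6$ for every $L$.

Fix $\delta$. If $\beta'$ had the order stated by \citet{yeh2023} with a constant independent of $\gamma$ and $\lambda$, it would be bounded in this example. Letting $L\to\infty$ in \eqref{eq:printed} would give $\gamma/6=\cO\big(\gamma^2\sqrt{\log(1+\lambda^{-2})}\big)$. This fails both as $\gamma\to0$ and as $\lambda\to\infty$.

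\paragraph{Eigenvalue decay alone is not enough:}
Let $\cS=[0,2]$ and $\cA=[0,1]^2$ with Lebesgue measure, and let $\gamma=\frac12$ and $r(s,a)=s/2$. For integers $k\ge2$ and $0<i<2^k$, define
\[
f_{k,i}(a)=\max\big\{0,\;2^{-k-2}-\|a-(i2^{-k},2^{-k})\|_2\big\},\qquad
K(z,z')=\tfrac12+\tfrac12\sum_{k,i}f_{k,i}(a)f_{k,i}(a').
\]
The bumps $f_{k,i}$ are $1$-Lipschitz and have disjoint supports, so $\phi$ is Lipschitz and Assumption~\ref{asp:disc} holds. Apart from its constant term, which has rank one, $K$ has $2^k-1$ eigenvalues of order $16^{-k}$ for each $k$. Hence $\sigma_m=\cO(m^{-4})$, and the polynomial rate would be $N=\tilde\cO(\epsilon^{-8/3})$.

The densities $P_{k,i}(s'|z)=\frac12\big(1+(s'-1)f_{k,i}(a)\big)$ satisfy Assumption~\ref{asp:P}. Under $P_{k,i}$, the expected next reward is $\frac12+f_{k,i}(a)/6$. A policy with $\pi(0)$ outside the support of $f_{k,i}$ therefore loses at least $2^{-k}/48$ from state $0$. For $\epsilon=2^{-k}/50$, no output of KQLearn is $\epsilon$-optimal for two different values of $i$.

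The $N$ query points do not depend on $P$. So some two supports at level $k$ together receive at most $2N/(2^k-1)$ queries. Each of these queries contributes $\cO(4^{-k})$ to the Kullback--Leibler divergence between the two corresponding laws of the data, and all other queries contribute zero. The total is $\cO(N\epsilon^3)$, which tends to $0$ if $N=\tilde\cO(\epsilon^{-8/3})$. By Pinsker's inequality, KQLearn then fails on one of the two MDPs with probability at least $\frac12-o(1)$.

\end{document}
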